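\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Seal Which Records? Tests, Wages, and the Optimal Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
``Ban the Box'' laws hide criminal records from employers, but a legislature could also hide only some records, merge them into categories, or disclose them at random. We study this choice in a version of Patty and Penn's (2023) model in which wages are proportional to expected productivity and the cost of becoming qualified has a smooth, log-concave distribution. Records differ only in the chance of having an opportunity to qualify, workers know what will be disclosed, and the best equilibrium is played. We give an explicit condition on the cost distribution that is necessary and sufficient for each of the following to hold \emph{whatever test employers use}: (1) a group's average earnings are first convex and then concave in its opportunities; (2) in every population, earnings are maximized by disclosing the worst records and sealing the rest; and (3) if two observable groups have likelihood-ratio ordered records, a ban cannot raise the earnings of the worse-placed group while lowering those of the other. The condition holds for sufficiently dispersed uniform and logistic costs, and fails for exponential costs. We obtain the corresponding characterization for total surplus. The proof rests on a covariance identity that every test satisfies.
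\end{abstract}

\newpage

\section{Introduction}

What should an employer be allowed to learn about an applicant's past? Disclosure changes how applicants are judged, and therefore changes their reasons to acquire skills. Patty and Penn (2023) show that these incentive effects can go in either direction. In a model with two groups, a fixed wage, and a test with three possible results, they find that hiding group membership can help both sides of the market, hurt both, or help one at the expense of the other.

This leaves a legislator with two difficulties. Her options are far richer than disclosing everything or nothing. And the answer appears to turn on the details of employers' tests, which she is unlikely to know.

This article shows that, when wages are flexible, the \emph{form} of the best policy can be independent of the test, and it identifies exactly when. Under a condition on the distribution of workers' costs alone, no rule for disclosing records does better than a cutoff: disclose the most serious records, and give everyone else the same clean label. The same condition determines who can lose from a ban. If the condition fails, then both conclusions fail for some test.

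\subsection{Information, Wages, and Incentives}

A worker becomes qualified in order to be paid more. The premium she can expect depends on what employers believe about people with her label. If they are nearly sure that such people are qualified, or nearly sure that they are not, a noisy test does little to change their minds. The premium is in fact a concave function of this belief, so merging labels raises the average premium at given behavior.

Merging also changes \emph{who} receives the premium. Where the premium rises with employers' beliefs, disclosure offers the largest rewards to the groups best able to respond, and their response raises the premium further. The two forces then conflict, and one might expect the balance to tip back and forth arbitrarily as groups become more advantaged. We show that Bayes's rule restricts the third derivative of the premium, and we find the cost distributions for which the balance therefore tips at most once.

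\section{Between the Box and the Ban}

Ban the Box (BTB) laws restrict employers' questions about criminal history. Sealing and expungement laws are more selective: they typically remove minor or old offenses from view and leave serious ones visible. A third approach certifies people with especially good histories and is silent about the rest. We treat all of these as special cases of a rule that maps records into labels.

A central worry about BTB is racial. Employers who cannot see records can still see race, and Agan and Starr (2018) and Doleac and Hansen (2020) find that BTB worsened the relative prospects of young Black men. Patty and Penn suggest studying this issue by analyzing each race as a separate market. We follow that suggestion and ask what can be said across these markets without knowing the test.

\section{Our Model}

From Patty and Penn we take the moral hazard problem and the idea that groups differ only in their \textbf{potential}, the probability of having an opportunity to become qualified. We allow any number of records, any test, and any rule for labeling records. We replace their fixed wage with a wage proportional to expected productivity, and their single affordable cost with a smooth, log-concave distribution of costs. Endogenous wages and noisy information about group membership are among the extensions that they propose. Our results are as follows.

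\begin{enumerate}
\item An explicit \emph{regularity} condition on costs is necessary and sufficient for each of the following to hold for every test (Theorem \ref{Th:Main}):
\begin{enumerate}
\item the legislator's objective is an S-shaped function of potential;
\item a cutoff rule is optimal in every population;
\item a ban never helps a population while hurting one whose records are better in the likelihood-ratio order.
\end{enumerate}
\item For several standard cost distributions, regularity reduces to one inequality (Proposition \ref{Pr:Criterion}).
\item With or without regularity, sealing sufficiently minor records is never harmful on average, and any sealing that raises earnings also raises surplus (Proposition \ref{Pr:Safe}).
\item For Patty and Penn's own tests, and costs that are regular for earnings, either the full box or the complete ban maximizes earnings. Which one does so is independent of the population (Proposition \ref{Pr:PP}).
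\end{enumerate}

\subsection{Related Models}

The theory of statistical discrimination begins with Phelps (1972) and Arrow (1973). Our single-group market is the model of Coate and Loury (1993) with flexible wages, as in Moro and Norman (2004) but with a linear technology. Lundberg and Startz (1983) show in a Gaussian model that forbidding group-specific wages can improve efficiency, and Norman (2003) shows that discrimination can be efficient. Mungan (2017) and Dari-Mattiacci and Gottardi (2025) study expungement through its effects on crime, which we hold fixed.

Choosing labels is a problem of Bayesian persuasion (Kamenica and Gentzkow 2011). It is known that S-shaped objectives are the ones for which revealing low states and pooling high states is always optimal (Kolotilin 2018; Kolotilin, Mylovanov, and Zapechelnyuk 2022). That link in our theorem is theirs. In our setting the objective is the outcome of an equilibrium that depends on an arbitrary test, and our contribution is to characterize when it is S-shaped for all tests. We know of no earlier result of this kind.

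Other work designs the evaluation of \emph{performance} in order to shape effort (Zapechelnyuk 2020; H\"orner and Lambert 2021; Penn and Patty 2026; Whitmeyer 2026; Yildirim 2026). Our legislator cannot alter the evaluation. She controls only information about a predetermined trait. Finally, the inequality at the center of our proof is familiar from the theory of monotone matrix functions (L\"owner 1934; Donoghue 1974). We derive it directly.

\section{A Moral Hazard Model with Flexible Wages}

We begin with a continuum of workers who all carry the same label.

\paragraph{Potential and Costs.} A fraction $p\in[0,1]$ of the workers have an opportunity to become qualified. Each of them privately observes a cost $c$, drawn from a distribution $G$, and chooses whether to pay it and be qualified ($q=1$) or not ($q=0$). Indifferent workers qualify. Workers without an opportunity have $q=0$. Costs may be negative.

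\begin{assumption}\label{As:Costs}
$G$ has a finite mean. On $(0,1)$, it is three times continuously differentiable, $G'>0$, and $\log G$ is concave.
\end{assumption}

\noindent We maintain Assumption \ref{As:Costs} throughout.

\paragraph{The Test.} Employers do not observe $q$. They observe a result $\theta$, in any measurable space, with density $f_q$ relative to some common measure. A \textbf{test} is any such pair $(f_0,f_1)$ that is informative but imperfect: the two distributions are neither equal nor mutually singular. Subscripts $0$ and $1$ on expectations, variances, and covariances indicate conditioning on $q$. If employers believe that a fraction $\pi\in(0,1)$ of workers are qualified, their posterior is
\[
m_\pi(\theta)=\frac{\pi f_1(\theta)}{f_\pi(\theta)},\qquad f_\pi\equiv\pi f_1+(1-\pi)f_0 .
\]
As in sequential equilibrium, beliefs at $\pi\in\{0,1\}$ are defined by taking limits.

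\paragraph{Wages and Payoffs.} A worker produces $Bq$, where $B\geq1$, and is paid the fraction $1/B$ of her expected product. Her wage is thus $m_\pi(\theta)$ and her payoff is $m_\pi(\theta)-cq$. The case $B=1$ is perfect competition. When $B>1$, employers keep a share of output.

\subsection{Equilibrium Analysis}

A worker's gain from qualifying is the \textbf{premium}
\[
\beta(\pi)\equiv\E_1[m_\pi]-\E_0[m_\pi].
\]
An equilibrium is a qualification rate $\pi\in[0,1]$ satisfying
\begin{equation}\label{Eq:Eqm}
\pi=p\,G(\beta(\pi)).
\end{equation}
A solution exists by continuity. Wages at every test result are nondecreasing in $\pi$, as is profit, $(B-1)\pi$, so everyone weakly prefers the largest solution. Like Patty and Penn, we select this equilibrium, and we denote it by $v(p)$. Because beliefs are correct, $v(p)$ is also the workers' average \textbf{earnings}.

The following lemma contains everything that our positive results use about the test. It is stated in terms of
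\[
k(\pi)\equiv\frac{\pi(1-\beta(\pi))}{\beta(\pi)},
\]
which is the ratio of an unqualified worker's expected wage to the premium. All proofs are in the Appendix.

\begin{lemma}\label{Le:Test}
For every test, the following hold on $(0,1)$.
\begin{enumerate}
\item[(i)] The premium is smooth, concave, positive, and bounded away from $1$. It equals $\Var(m_\pi)/\Var(q)$, the share of the variance in qualification that the test explains.
\item[(ii)] With $X_\pi\equiv f_0/(\beta(\pi)f_\pi)$,
\begin{equation}\label{Eq:Identity}
k(\pi)-k(\tilde\pi)=(\pi-\tilde\pi)\Cov_1(X_\pi,X_{\tilde\pi}).
\end{equation}
Consequently, $k'\geq0$, $k'''\geq0$, and $2k'k'''\geq3(k'')^2$.
\item[(iii)] $(1-\pi)k''\leq2k'$.
\end{enumerate}
\end{lemma}

To see why this matters, let costs be uniform on $[0,1]$. For $\pi>0$, Equation \eqref{Eq:Eqm} becomes $p=\pi+k(\pi)$. Since $k'''\geq0$, the right side is first concave and then convex. Its inverse, $v$, is therefore first convex and then concave, whatever the test.

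\paragraph{The Objective.} The legislator values earnings net of a multiple $\lambda\in[0,1]$ of the costs that workers incur:
\begin{equation}\label{Eq:V}
V_\lambda(p)\equiv p\,H\bigl(\beta(v(p))\bigr),\qquad H(b)\equiv\int_{(-\infty,b]}(1-\lambda c)\,dG(c).
\end{equation}
When $\lambda=0$, this is $v(p)$, which measures qualification, earnings, output, and profit at once. When $\lambda=1/B$, it is proportional to total surplus. When $\lambda=1$, it is the workers' average payoff. We call a function on $[0,1]$ \textbf{S-shaped} if it is continuous and, for some $p^\circ\in[0,1]$, convex on $[0,p^\circ]$ and concave on $[p^\circ,1]$.

\section{Market Heterogeneity: Many Records}

A \textbf{population} consists of finitely many records with potentials $p_1<\dots<p_n$ and shares $\omega=(\omega_1,\dots,\omega_n)$. A lower potential corresponds to a more serious record. All records have the same cost distribution and face the same test.

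\paragraph{Boxes.} A \textbf{box} assigns to each record a lottery over a finite set of labels. Play proceeds as follows.
\begin{enumerate}
\item Each worker is assigned a label and observes it.
\item Workers with an opportunity observe $c$ and choose $q$.
\item Employers observe the label and $\theta$, and wages are paid.
\end{enumerate}
The workers with a given label form a market of the kind analyzed above, with $p$ equal to their mean potential. The \textbf{value} of a box is the population average of $V_\lambda$ evaluated at these means. A box is \textbf{optimal} if no box has a higher value.

The \textbf{full box} gives each record its own label, and the \textbf{ban} gives everyone the same label. A \textbf{cutoff box} discloses the records of the fraction $z\in[0,1]$ of workers with the lowest potentials and gives all other workers one common label. It randomizes over at most one record. The ban and the full box are the cases $z=0$ and $z=1$.

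\paragraph{Comparing Populations.} The gain from replacing the full box with the ban is
\[
\Delta(\omega)\equiv V_\lambda\Bigl(\sum_r\omega_rp_r\Bigr)-\sum_r\omega_rV_\lambda(p_r).
\]
If employers observe race, then each race is a separate population. We say that $\omega'$ has \textbf{better records} than $\omega$ if it is higher in the likelihood-ratio order: $\omega'_r\omega_j\geq\omega'_j\omega_r$ whenever $p_r>p_j$.

\section{The Optimal Box}

Our condition uses three functions of $c\in(0,1)$:
\[
\eta(c)\equiv\frac{cG'(c)}{G(c)},\qquad
s(c)\equiv2\eta(c)-\frac{cG''(c)}{G'(c)},\qquad
\mu(c)\equiv\frac{\lambda c}{1-\lambda c}.
\]
The first is the elasticity of the supply of qualified workers. The second equals $-c(1/G)''/(1/G)'$, and we call it the \textbf{curvature} of supply. Log-concavity of $G$ is the statement that $\eta\leq s$. For $0<x<1-c$, let
\begin{align*}
\Gamma(c,x)&\equiv x^2\bigl[2-s(c)-\mu(c)\bigr]+x^3\mu(c)\eta(c),\\
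\Xi(c,x)&\equiv(1+x)\Gamma-cx\,\Gamma_c+(x-x^2+\Gamma)\,\Gamma_x+\frac{3\Gamma^2}{2(1-c-x)},
\end{align*}
where subscripts denote partial derivatives.

\begin{definition}\label{De:Regular}
$G$ is \textbf{$\lambda$-regular} if, at every $c\in(0,1)$,
\begin{enumerate}
\item[(R1)] $s(c)+\mu(c)\leq2$, and
\item[(R2)] $\Xi(c,x)\geq0$ for every $x\in(0,1-c)$ with $(1-G(c))\Gamma(c,x)\leq2G(c)(1-c-x)$.
\end{enumerate}
\end{definition}

Condition (R1) bounds the curvature of supply. When $\lambda=0$, it says that $c/G(c)$ is concave. Condition (R2) limits how quickly the curvature can fall, and it is redundant in the examples below. Neither condition refers to a test or a population.

\begin{theorem}\label{Th:Main}
Let $G$ satisfy Assumption \ref{As:Costs} and fix $\lambda\in[0,1]$. The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is $\lambda$-regular.
\item[(b)] For every test, $V_\lambda$ is S-shaped.
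\item[(c)] For every test and every population, some cutoff box is optimal.
\item[(d)] For every test, if $\omega'$ has better records than $\omega$ and $\Delta(\omega)>0$, then $\Delta(\omega')\geq0$.
\end{enumerate}
If (a) fails, then (b), (c), and (d) all fail for a single test with at most four results.
\end{theorem}

Part (c) reduces the design of a disclosure law to the choice of one number. The best cutoff depends on the test and the population, but nothing is gained by creating several tiers of offenses or by adding noise to the records that are disclosed. Part (d) says that, when a ban has winners and losers among populations ranked by their records, the losers are those with the worse records.

\subsection{When Are Costs Regular?}

Write $s(1)$ for the limit of $s$ from the left, and read $\lambda/(1-\lambda)$ as $+\infty$ when $\lambda=1$.

\begin{proposition}\label{Pr:Criterion}
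If $s$ is nondecreasing, then $G$ is $\lambda$-regular if and only if
\[
s(1)+\frac{\lambda}{1-\lambda}\leq2 .
\]
\end{proposition}

Table \ref{Tab:Costs} applies this criterion. Costs are measured in units of the wage of a worker known to be qualified. With logistic costs, for example, a cutoff maximizes earnings for all tests and populations exactly when the scale parameter is at least half of that wage.

\begin{table}[hbtp]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
\textsc{Cost distribution} & $s(c)$ & \textsc{$\lambda$-regular if and only if}\\
\hline
Uniform on $[-a,C]$, $a\geq0$, $C\geq1$ & $\frac{2c}{c+a}$ & $\frac{\lambda}{1-\lambda}\leq\frac{2a}{1+a}$\\
\hline
$(c/C)^\kappa$ on $[0,C]$, $\kappa>0$, $C\geq1$ & $1+\kappa$ & $\kappa+\frac{\lambda}{1-\lambda}\leq1$\\
\hline
Logistic with scale $\sigma$, any mean & $\frac c\sigma$ & $\frac1\sigma+\frac{\lambda}{1-\lambda}\leq2$\\
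\hline
Exponential with mean $\sigma$ & $\frac c\sigma\coth\frac{c}{2\sigma}$ & never\\
\hline
\end{tabular}
\caption{A Typology of Cost Distributions\label{Tab:Costs}}
\end{table}

\paragraph{An Example.} Let costs be uniform on $[0,1]$ and let $\lambda=0$. Qualified workers pass a test with probability $0.9$, and unqualified workers with probability $0.1$. Then $v(p)=0$ for $p\leq9/64$, and otherwise
\[
v(p)=\tfrac12\Bigl(1+p-\sqrt{(1-p)^2+9/16}\Bigr).
\]
Suppose that clean records have potential $1$ and all others have potential $0$. When both are present, the ban raises earnings if more than $60\%$ of records are clean and lowers them if fewer are. With $50\%$ clean, earnings are about $0.299$ under the ban, $0.3125$ under the full box, and $0.32$ under the best cutoff. A population that is harmed by the ban can thus gain from partial sealing.

\subsection{Race-Neutral Sealing and the Worst Box}

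A law will ordinarily apply the same rule to every race. A \textbf{sealing rule} specifies, for each record, a probability of being sealed. Sealed records share one label and all others are disclosed.

\begin{corollary}\label{Co:Race}
Let $G$ be $\lambda$-regular and fix any test. If a sealing rule is strictly better than the full box for one population, then it is weakly better than the full box for every population with better records.
\end{corollary}

Thus, when races are ranked by their records, a legislator who verifies that a rule strictly helps the worst-placed race on average knows that it hurts no race on average.

\begin{corollary}\label{Co:Worst}
Let $G$ be $\lambda$-regular. For every test and population, the value is \emph{minimized} by a box that discloses the records of some fraction of workers with the highest potentials and gives all others one common label.
\end{corollary}

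Sealing minor records and certifying the best records may look like similar compromises between the box and the ban. In our model, the first family contains a best policy and the second contains a worst one.

\subsection{Conclusive Good News and Conclusive Bad News}

Patty and Penn's test reveals a qualified worker with probability $\phi_1\in(0,1)$, reveals an unqualified worker with probability $\phi_0\in(0,1)$, and otherwise returns a common inconclusive result.

\begin{proposition}\label{Pr:PP}
For this test:
\begin{enumerate}
\item[(i)] If $\phi_1\geq\phi_0$, then the ban is optimal for every population and every $\lambda$.
\item[(ii)] If $\phi_0>\phi_1$ and $s\leq2$ on $(0,1)$, then $v$ is strictly convex. The full box therefore maximizes earnings in every population, and any pooling of distinct records strictly lowers them.
\end{enumerate}
\end{proposition}

In Patty and Penn's model, a ban can be Pareto dominant when $\phi_0>\phi_1$, provided that the population's potential is high. With flexible wages and $s\leq2$, a ban lowers earnings and output under such a test however high that potential is.

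\section{Sealing and Social Welfare}

Two conclusions do not require regularity. Let $\pi^*$ be the smallest maximizer of $\beta$ on $[0,1]$, and let $p^*\equiv\pi^*/G(\beta(\pi^*))$ be the potential at which the premium peaks. This number may exceed $1$.

\begin{proposition}\label{Pr:Safe}
For every test and every $\lambda\in[0,1]$:
\begin{enumerate}
\item[(i)] Merging labels whose mean potentials are all at least $p^*$ weakly raises the value of a box.
\item[(ii)] If merging some labels into one weakly raises earnings, then it weakly raises the value of the box.
\end{enumerate}
\end{proposition}

Part (i) gives a sealing rule that lowers no race's average earnings, whatever the distribution of its records. Part (ii), which is in the spirit of Curello and Sinander (2026, Lemma 1), implies that the cutoff with the highest earnings also weakly improves on the full box in profit, total surplus, and workers' average payoff. It need not be a Pareto improvement, because workers with the best sealed record are weakly worse off.

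\paragraph{Surplus Under Perfect Competition.} When $B=1$, total surplus corresponds to $\lambda=1$. No distribution is $1$-regular, since $\mu$ is then unbounded. Theorem \ref{Th:Main} therefore implies that there is always some test and population for which no cutoff maximizes competitive surplus. Cutoffs can be restored by excluding very accurate tests.

\begin{proposition}\label{Pr:Bounded}
Suppose that $s$ is nondecreasing, $s(1)\leq2$, and $s(\bar c)+\mu(\bar c)\leq2$ for some $\bar c\in(0,1)$. Then the conclusions in parts (b)--(d) of Theorem \ref{Th:Main} hold for every test whose premium never exceeds $\bar c$.
\end{proposition}

For logistic costs with $\sigma=1$ and $\lambda=1$, one can take $\bar c=2-\sqrt2$. A cutoff then maximizes competitive surplus for any test that never explains more than $58\%$ of the variance in qualification.

\section{Empirical Implications}

If qualification is held fixed, no box changes any race's average earnings in our model, because beliefs are correct on average. Every effect on average earnings described above works through investment, and so concerns the long run.

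Theorem \ref{Th:Main} offers a prediction that requires no knowledge of employers' tests. Consider two races that face the same test and the same $0$-regular costs, and whose records are likelihood-ratio ordered. A ban may raise the earnings of both or lower the earnings of both. If the effects have opposite signs, it is the race with worse records that loses. This is the direction of the disparities found by Agan and Starr (2018) and Doleac and Hansen (2020), although those studies measure callbacks and employment and do not isolate our mechanism.

\section{Discussion, Extensions, and Conclusions}

Our characterization is exact within the model, and the model has limits. We note three.

\begin{enumerate}
\item \textbf{Rigid Wages.} Identity \eqref{Eq:Identity} uses the fact that wages are linear in beliefs. Our theorem does not cover fixed wages, and so it does not contain Patty and Penn's results as special cases.
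\item \textbf{Hidden Labels.} Our workers know their labels before they invest. We do not consider labels that are drawn afterward or that depend on the test result.
\item \textbf{Other Differences Between Records.} We take records as given and let them differ only in potential. Deterrence, record-specific tests, and record-specific cost distributions would each add a consideration that is absent here.
\end{enumerate}

\paragraph{Concluding Thoughts.} Whether a complete ban is better than the full box depends on the test and on the population. With flexible wages and regular costs, the form of the best policy depends on neither: serious records are disclosed and the rest are sealed. Regularity is exactly what this conclusion requires, and it is also exactly what ensures that a ban cannot help a population while hurting one with better records.

\newpage
\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{Le:Test}}

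Discard results with $f_0=f_1=0$, and let $Z_\pi\equiv f_0/f_\pi$. On compact subsets of $(0,1)$, $Z_\pi$ and each of its derivatives in $\pi$ are bounded uniformly in $\theta$. We may therefore differentiate under expectations.

\medskip\noindent\textsc{Part (i).} Since $f_\pi-\pi(f_1-f_0)=f_0$,
\[
1-\beta(\pi)=\int f_1-\int(f_1-f_0)\frac{\pi f_1}{f_\pi}=\int\frac{f_0f_1}{f_\pi}=\E_1[Z_\pi].
\]
Because $Z_\pi$ is convex in $\pi$, $\beta$ is smooth and concave. Also $1-\beta\geq\int f_0f_1/(f_0+f_1)>0$, because the test is imperfect. When a fraction $\pi$ is qualified, $m_\pi=\E[q\mid\theta]$, so $\Var(m_\pi)=\Cov(m_\pi,q)=\pi(1-\pi)\beta(\pi)$. This is positive because the test is informative.

\medskip\noindent\textsc{Part (ii).} Multiplying $(\pi-\tilde\pi)f_0=\pi f_{\tilde\pi}-\tilde\pi f_\pi$ by $f_0/(f_\pi f_{\tilde\pi})$ gives
\[
(\pi-\tilde\pi)Z_\pi Z_{\tilde\pi}=\pi Z_\pi-\tilde\pi Z_{\tilde\pi}.
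\]
Writing $\beta=\beta(\pi)$ and $\tilde\beta=\beta(\tilde\pi)$, we obtain
\begin{align*}
(\pi-\tilde\pi)\Cov_1(Z_\pi,Z_{\tilde\pi})
&=\pi(1-\beta)-\tilde\pi(1-\tilde\beta)-(\pi-\tilde\pi)(1-\beta)(1-\tilde\beta)\\
&=\pi(1-\beta)\tilde\beta-\tilde\pi(1-\tilde\beta)\beta .
\end{align*}
Dividing by $\beta\tilde\beta$ yields \eqref{Eq:Identity}. Hence $\Cov_1(X_\pi,X_{\tilde\pi})=\int_0^1k'(t\pi+(1-t)\tilde\pi)\,dt$. Differentiate in $\pi$, then in $\tilde\pi$, and evaluate at $\tilde\pi=\pi$. With $\dot X\equiv\partial X_\pi/\partial\pi$,
\[
k'=\Var_1(X),\qquad \tfrac12k''=\Cov_1(\dot X,X),\qquad \tfrac16k'''=\Var_1(\dot X).
\]
The two signs follow, and the last claim is the Cauchy--Schwarz inequality.

\medskip\noindent\textsc{Part (iii).} This is a Cram\'er--Rao argument. Let $S(\theta)$ be any bounded statistic with $\E_1S-\E_0S=1$. Then $\Cov(S,m_\pi)=\Cov(S,q)=\pi(1-\pi)$. By Cauchy--Schwarz and part (i), $\Var(S)\geq\pi(1-\pi)/\beta$, with equality at $S=m_\pi/\beta$. Since $\Var(S)=(1-\pi)\Var_0S+\pi\Var_1S+\pi(1-\pi)$,
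\[
(1-\pi)k(\pi)=\min_S\bigl\{(1-\pi)\Var_0S+\pi\Var_1S\bigr\}.
\]
A minimum of affine functions is concave, so $(1-\pi)k''-2k'\leq0$. \qed

\subsection{The Curvature of the Objective}

Fix a test and $\lambda$, and write $V=V_\lambda$. For $\pi\in(0,1)$, define
\[
P\equiv\frac{\pi}{G(\beta)},\qquad c\equiv\beta,\qquad x\equiv\frac{\pi\beta'}{\beta},\qquad \nu\equiv\pi\beta k'',\qquad D\equiv\nu-\Gamma(c,x).
\]
Here $\Gamma$ is extended to all real $x$ by its formula, and $G$, $\eta$, $s$, and $\mu$ are evaluated at $c$. A rate $\pi\in(0,1)$ is an equilibrium at potential $p$ exactly when $P(\pi)=p$. The rate $\pi=1$ is never an equilibrium, and $P(1-)>1$, because $G(\beta(1))<1$.

Differentiating $k=\pi/\beta-\pi$ gives
\begin{equation}\label{Eq:kder}
\beta k'=1-c-x,\qquad \nu=2x^2-2x-\pi^2\beta''/\beta .
\end{equation}
It follows that
\[
\pi\frac{dc}{d\pi}=cx,\qquad \pi\frac{dx}{d\pi}=x^2-x-\nu,\qquad \pi\frac{d\nu}{d\pi}=(1+x)\nu+\pi^2\beta k''',
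\]
and therefore
\begin{equation}\label{Eq:Dprime}
\pi D'=(1+x)\nu-cx\,\Gamma_c+(x-x^2+\nu)\Gamma_x+\pi^2\beta k'''.
\end{equation}
The definitions of $\eta$, $s$, and $\mu$ give
\begin{equation}\label{Eq:etamu}
c\,\eta'(c)=\eta(1+\eta-s),\qquad c\,\mu'(c)=\mu(1+\mu),
\end{equation}
from which
\begin{equation}\label{Eq:Pder}
P'=\frac{1-\eta x}{G},\qquad \pi P''=\frac{\eta}{G}\bigl[\nu-(2-s)x^2\bigr].
\end{equation}

\begin{lemma}\label{Le:Curv}
\mbox{}
\begin{enumerate}
\item[(i)] On any interval where $P'>0$ and $v(P(\pi))=\pi$, the sign of $V''(P(\pi))$ is the sign of $-D(\pi)$.
\item[(ii)] If $x\leq0$, then $P'>0$ and $D\geq0$.
\item[(iii)] If $s\leq2$ on $(0,1)$, then $P'\geq1$ on $(0,1)$. With $p_0\equiv P(0+)$, it follows that $v(p)=0$ for $p\leq p_0$ and $v(p)=P^{-1}(p)$ for $p>p_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $b(p)\equiv\beta(v(p))$. From $v=pG(b)$ we have $v'-G(b)=pG'(b)b'$. Differentiating $V=pH(b)$ then gives
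\begin{equation}\label{Eq:Vder}
V'=H(b)+(1-\lambda b)(v'-G(b)),\qquad V''=(1-\lambda b)v''-\lambda pG'(b)(b')^2 .
\end{equation}
At $p=P(\pi)$, we have $v''=-P''/(P')^3$, $b'=cx/(\pi P')$, and $pG'=\pi\eta/c$. Substituting these and \eqref{Eq:Pder},
\[
V''=-\frac{(1-\lambda c)\eta}{\pi G\,(P')^3}\Bigl[\nu-(2-s)x^2+\mu x^2(1-\eta x)\Bigr].
\]
The bracket equals $D$.

(ii) The first claim follows from \eqref{Eq:Pder}. By \eqref{Eq:kder},
\[
D=-2x+sx^2+\mu x^2(1-\eta x)-\pi^2\beta''/\beta,
\]
and each of these four terms is nonnegative when $x\leq0$.

(iii) Let $u(c)\equiv c/G(c)$. Then $u'=(1-\eta)/G$ and $u''=\eta(s-2)/(cG)\leq0$. Since $k'\geq0$, \eqref{Eq:kder} gives $x\leq1-c$. Thus
\[
P'\geq\frac{1-\eta(1-c)}{G}=u(c)+(1-c)u'(c)\geq u(1-)\geq1 .
\]
The description of $v$ follows because $P(1-)>1$.
\end{proof}

\subsection{Regularity Implies an S-Shape}

\begin{lemma}\label{Le:S}
Fix a test. Suppose that $s\leq2$ on $(0,1)$, and that (R1) and (R2) hold at $c=\beta(\pi)$ for every $\pi\in(0,1)$. Then $V$ is S-shaped, and it is a uniform limit of continuously differentiable S-shaped functions.
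\end{lemma}

\begin{proof}
Lemma \ref{Le:Curv}(iii) applies. If $p_0>0$, then \eqref{Eq:Eqm} forces $G(\beta(0))=0$, so $V(p)=0$ for $p\leq p_0$. We may therefore assume that $p_0<1$.

We claim that $D'(\pi)\geq0$ at any $\pi\in(0,v(1)]$ where $x>0$ and $D>0$. At such a point, (R1) gives $\Gamma\geq0$ and $\Gamma_x\geq0$. Hence $\nu>\Gamma\geq0$ and $k''>0$. Lemma \ref{Le:Test}(ii) then implies $k'>0$, so $x<1-c$ by \eqref{Eq:kder}. It also implies
\begin{equation}\label{Eq:Third}
\pi^2\beta k'''\geq\frac{3\nu^2}{2(1-c-x)} .
\end{equation}
Substitute \eqref{Eq:Third} into \eqref{Eq:Dprime}. The resulting lower bound is increasing in $\nu\geq0$, and it equals $\Xi(c,x)$ at $\nu=\Gamma$. Thus $\pi D'\geq\Xi(c,x)$. Moreover, $P(\pi)\leq1$ means that $\pi\leq G(c)$, so Lemma \ref{Le:Test}(iii) gives
\[
\Gamma<\nu\leq\frac{2\pi}{1-\pi}(1-c-x)\leq\frac{2G(c)}{1-G(c)}(1-c-x).
\]
Condition (R2) therefore applies at $(c,x)$, which proves the claim.

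Since $\beta$ is concave, the points of $(0,v(1)]$ with $x>0$ form an initial interval, possibly empty. By the claim, once $D$ is positive in that interval it remains so. Beyond that interval, $D\geq0$ by Lemma \ref{Le:Curv}(ii). Hence $D$ is first nonpositive and then nonnegative. By Lemma \ref{Le:Curv}(i), $V$ is convex on $[p_0,p^\circ]$ and concave on $[p^\circ,1]$ for some $p^\circ\in[p_0,1]$. As $V$ is continuous, nonnegative, and zero on $[0,p_0]$, it is convex on all of $[0,p^\circ]$.

Finally, $V'$ is bounded on $(p_0,1]$ by \eqref{Eq:Vder} and is monotone near $p_0$, so $V'(p_0+)\in[0,\infty)$ exists. If $p_0=0$, then $V$ is itself continuously differentiable. Otherwise, keep $V$ unchanged on $[p_0,1]$, let the derivative rise linearly from $0$ to $V'(p_0+)$ on $[p_0-\epsilon,p_0]$, and let it be zero before that. These functions are continuously differentiable and S-shaped, and they converge uniformly to $V$ as $\epsilon\to0$.
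\end{proof}

\subsection{Consequences of an S-Shape}

The first conclusion of the next lemma is the known result on censorship cited in the text. We prove it for finite populations by the method of Dworczak and Martini (2019). The second uses the single-crossing argument of Karlin and Rubin (1956).

\begin{lemma}\label{Le:Consequences}
Let $V$ be a uniform limit of continuously differentiable S-shaped functions. Then some cutoff box is optimal in every population. Moreover, if $\omega'$ has better records than $\omega$, it is impossible that $\Delta(\omega)>0>\Delta(\omega')$.
\end{lemma}

\begin{proof}
The value of a cutoff box is continuous in $z\in[0,1]$, so both conclusions pass to uniform limits. We may thus take $V$ to be continuously differentiable and S-shaped. Let $T_y$ be its tangent line at $y$, and let $g_y\equiv V-T_y$.

If $y\geq p^\circ$, then $g_y$ is convex on $[0,p^\circ]$ and nonpositive on $[p^\circ,1]$. This has three consequences.
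\begin{enumerate}
\item[(T1)] If $g_y(p)\leq0$, then $g_y\leq0$ on $[p,1]$.
\item[(T2)] If $p<p^\circ$ and $g_y(p)\geq0$, then $g_y\geq0$ on $[0,p]$.
\item[(T3)] $\max\{V,T_y\}=T_y+\max\{g_y,0\}$ is convex on $[0,1]$.
\end{enumerate}
If $y\leq p^\circ$, then $g_y$ is nonnegative on $[0,p^\circ]$ and concave on $[p^\circ,1]$. In either case, every point at which $g_y>0$ lies below every point at which $g_y<0$.

\medskip\noindent\textsc{Cutoffs.} Discard records with zero share. If $p_n\leq p^\circ$, the full box is optimal by Jensen's inequality. Otherwise, let $Q$ be the right-continuous quantile function of potential, and let $M(z)$ be the mean of $Q$ on $[z,1)$. The function $M$ is continuous and nondecreasing. Let $z_0$ be the least $z$ with $M(z)\geq p^\circ$, and let $z^*$ be the least $z\geq z_0$ with $g_{M(z)}(Q(z))\leq0$. The latter exists by right-continuity, because $Q=M=p_n$ near $z=1$. Put $y=M(z^*)$.

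By (T1), $g_y\leq0$ at every record sealed by the cutoff $z^*$. We claim that $g_y\geq0$ at every disclosed record. If $z^*=0$, there are none. If $z^*=z_0>0$, then $y=p^\circ$, all disclosed potentials are at most $p^\circ$, and the claim follows from convexity. If $z^*>z_0$, then $g_{M(z)}(Q(z^*-))>0$ for $z$ just below $z^*$. Hence $Q(z^*-)<p^\circ$ and $g_y(Q(z^*-))\geq0$, and (T2) applies.

Let $\Phi\equiv\max\{V,T_y\}$. Since $V\leq\Phi$ and $\Phi$ is convex, the value of any box is at most
\[
\int_0^1\Phi(Q(z))\,dz=\int_0^{z^*}V(Q(z))\,dz+\int_{z^*}^1T_y(Q(z))\,dz
=\int_0^{z^*}V(Q(z))\,dz+(1-z^*)V(y).
\]
This is the value of the cutoff $z^*$.

\medskip\noindent\textsc{Comparing Populations.} Suppose that $\Delta(\omega)>0>\Delta(\omega')$. Let $\omega^t\equiv(1-t)\omega+t\omega'$ and $d(t)\equiv\Delta(\omega^t)$. Apply the mean value theorem to $d(t)/(1-t)$ between $0$ and the first zero of $d$. This yields $t\in(0,1)$ with
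\[
d(t)>0\qquad\text{and}\qquad d(t)+(1-t)d'(t)<0 .
\]
Let $y$ be the mean potential under $\omega^t$. Direct calculation gives
\[
d(t)=-\sum_r\omega^t_r\,g_y(p_r),\qquad d(t)+(1-t)d'(t)=-\sum_r\omega'_r\,g_y(p_r).
\]
On the support of $\omega^t$, the ratio $\ell_r\equiv\omega'_r/\omega^t_r$ is nonnegative and nondecreasing. There is thus an $\ell\geq0$ such that $\ell_r\leq\ell$ when $g_y(p_r)>0$ and $\ell_r\geq\ell$ when $g_y(p_r)<0$. Then
\[
0<\sum_r\omega'_r\,g_y(p_r)\leq\ell\sum_r\omega^t_r\,g_y(p_r)\leq0,
\]
a contradiction.
\end{proof}

\subsection{When Regularity Fails}

\begin{lemma}\label{Le:Fail}
If $G$ is not $\lambda$-regular, there are a test with at most four results, an open interval $I\subset(0,1)$ on which $V$ is twice continuously differentiable, and points $p_a<p_b$ in $I$ with $V''(p_a)<0<V''(p_b)$.
\end{lemma}

\begin{proof}
\textsc{Case 1: (R1) fails at some $c_0$.} For $\delta,\epsilon,\tau\in(0,1)$, define $\beta$ by
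\begin{equation}\label{Eq:Four}
\frac1{\beta(\pi)}=\frac1{c_0}+\delta\Bigl(\frac{\epsilon\tau}{\pi}+\frac{\tau}{\pi+\tau}\Bigr).
\end{equation}
We first show that this is the premium of a test. We have $\beta/\pi=(\pi+\tau)/R(\pi)$, where
\[
R(\pi)\equiv\pi(\pi+\tau)/c_0+\delta\tau\bigl[\epsilon(\pi+\tau)+\pi\bigr].
\]
Since $R(0)>0>R(-\tau)$, the roots of $R$ satisfy $-t_2<-\tau<-t_1<0$. Partial fractions give $\beta=\sum_{j=1}^2\alpha_j\pi/(\pi+t_j)$, with $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=c_0$. Consider the test
\[
\begin{array}{|c|c|c|}
\hline
 & q=0 & q=1\\
\hline
\Pr[\theta=j\mid q],\ j=1,2 & \alpha_jt_j/(1+t_j) & \alpha_j\\
\Pr[\theta=3\mid q] & 1-c_0 & 1-c_0\\
\Pr[\theta=4\mid q] & \sum_j\alpha_j/(1+t_j) & 0\\
\hline
\end{array}
\]
For this test, $\sum_\theta f_0f_1/f_\pi=1-c_0+\sum_j\alpha_jt_j/(\pi+t_j)=1-\beta$, as required.

From \eqref{Eq:Four},
\[
x=\beta\delta\Bigl(\frac{\epsilon\tau}{\pi}+\frac{\pi\tau}{(\pi+\tau)^2}\Bigr),\qquad
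\nu=-\frac{2\beta\delta\pi\tau^2}{(\pi+\tau)^3}.
\]
For $\pi\geq\epsilon\tau$, we have $0<1/\beta-1/c_0<2\delta$ and $0<x<2\delta$. Since $2-s(c_0)-\mu(c_0)<0$, there are constants $\rho_1,\rho_2>0$ such that, for all small $\delta$, all $\epsilon$ and $\tau$, and all $\pi\in[\epsilon\tau,1)$,
\[
\beta\geq c_0/2,\qquad \eta x<1,\qquad \rho_1x^2\leq-\Gamma\leq\rho_2x^2 .
\]
At $\pi=\tau$, we have $\nu=-\beta\delta/4$, so $D(\tau)\leq-c_0\delta/8+4\rho_2\delta^2$. Fix $\delta$ small enough that this is negative. At $\pi=\epsilon\tau$, we have $x\geq\beta\delta$ and $\nu\geq-2\beta\delta\epsilon$, so $D(\epsilon\tau)\geq\beta\delta(\rho_1\beta\delta-2\epsilon)$. Fix $\epsilon<\rho_1c_0\delta/4$, so that this is positive. Finally, fix $\tau<G(c_0/2)$, so that $P(\tau)<1$.

By \eqref{Eq:Pder}, $P'>0$ from a point slightly below $\epsilon\tau$ all the way up to $1$. Hence, on a neighborhood of $[\epsilon\tau,\tau]$, the rate $\pi$ is the largest equilibrium at potential $P(\pi)$. Lemma \ref{Le:Curv}(i) gives the result, with $p_a=P(\epsilon\tau)$ and $p_b=P(\tau)$.

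\medskip\noindent\textsc{Case 2: (R1) holds everywhere, but (R2) fails at some $(c,x)$.} By (R1), $\Gamma\geq0$ on its open domain. If $\Gamma(c,x)$ were zero, both partial derivatives would vanish there, and so would $\Xi$. Thus $\Gamma(c,x)>0$. Since $\Gamma_x\geq0$, we may lower $x$ slightly and assume that
\[
\Xi(c,x)<0,\qquad 0<(1-G(c))\Gamma(c,x)<2G(c)(1-c-x).
\]
Define $\pi_0$, $K$, and $A$ by
\[
\frac{2\pi_0}{1-\pi_0}=\frac{\Gamma(c,x)}{1-c-x},\qquad
K=(1-\pi_0)^2\,\frac{1-c-x}{c},\qquad
A=\pi_0\Bigl(\frac{1-c}{c}-\frac{K}{1-\pi_0}\Bigr).
\]
Then $0<\pi_0<G(c)$ and $A,K>0$. The quadratic $\pi(1-\pi)+A(1-\pi)+K\pi$ is positive on $[0,1]$, so it factors as $(\pi-r_1)(r_2-\pi)$ with $r_1<0$ and $r_2>1$. Consider the test with two results that a worker passes with probability $(q-r_1)/(r_2-r_1)$. Its premium is $\pi(1-\pi)/[(\pi-r_1)(r_2-\pi)]$, so
\[
k(\pi)=A+\frac{K\pi}{1-\pi}.
\]
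By construction and \eqref{Eq:kder}, at $\pi_0$ the premium is $c$, its elasticity is $x$, and $\nu=\Gamma(c,x)$. For this $k$ we have $2k'k'''=3(k'')^2$, so \eqref{Eq:Third} holds with equality. Therefore $D(\pi_0)=0$ and, by \eqref{Eq:Dprime}, $\pi_0D'(\pi_0)=\Xi(c,x)<0$. Since $P(\pi_0)<1$, parts (i) and (iii) of Lemma \ref{Le:Curv} show that $V''$ is negative just below $P(\pi_0)$ and positive just above it.
\end{proof}

\subsection{Proof of Theorem \ref{Th:Main}}

If (a) holds, then Lemmas \ref{Le:S} and \ref{Le:Consequences} give (b), (c), and (d). Suppose that (a) fails, and take the test in Lemma \ref{Le:Fail}. Clearly (b) fails. For (d), let $\omega$ put equal weight on $p_a\pm\epsilon$, and let $\omega'$ put equal weight on $p_b\pm\epsilon$. For small $\epsilon$, $\omega'$ has better records than $\omega$, and $\Delta(\omega)>0>\Delta(\omega')$.

For (c), let $T$ be the tangent to $V$ at $p_a$, and let $(p_a,e)$ be the largest open interval in $I$ with left endpoint $p_a$ on which $V<T$. This interval contains a point $\bar p$ with $V''(\bar p)>0$. Indeed, if $e>p_b$, we can take $\bar p=p_b$. If $e\leq p_b$, then $V(e)=T(e)$, so $V$ is not concave on $[p_a,e]$.

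Consider the population with two records, $p_1=p_a$ and $p_2\in(\bar p,e)$, and with mean potential $\bar p$. Every finitely supported distribution on $[p_1,p_2]$ with mean $\bar p$ is the distribution of label means under some box. The ban is not optimal, because a small split around $\bar p$ is strictly better. Every other cutoff box has label means $p_1$ and $y$, for some $y\in(\bar p,p_2]$. Since $V(y)<T(y)$, the chord of $V$ from $p_1$ to $y$ has slope less than $V'(p_1)$. Thus $V$ lies strictly above that chord at $p_1+\epsilon$ for small $\epsilon$, and the box with label means $p_1+\epsilon$ and $y$ is strictly better. No cutoff box is optimal. \qed

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{Pr:Criterion}]
Since $s$ and $\mu$ are nondecreasing, the stated inequality is equivalent to (R1) holding everywhere. It remains to show that (R2) holds at any $c$ where $s'(c)\geq0$ and (R1) holds. At such a $c$, the terms $\Gamma\Gamma_x$ and $3\Gamma^2/(2(1-c-x))$ in $\Xi$ are nonnegative. Dropping them and using \eqref{Eq:etamu},
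\[
\Xi\geq x^2(3-x)(2-s-\mu)+x^3\Bigl\{cs'+\mu(1+\mu)+\mu\eta\bigl[4-x(4+\mu+\eta-s)\bigr]\Bigr\}.
\]
The first term is nonnegative. Because $\eta\leq s$ and $0<x<1$, the square bracket is at least $-\mu$, so the expression in braces is at least $\mu(1+\mu-\mu\eta)$. This is nonnegative, since $\mu\eta\leq\mu s\leq\mu(2-\mu)\leq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co:Race}]
The gain from a sealing rule over the full box equals the sealed share times $\Delta$ evaluated at the population of sealed workers. It is zero if nobody is sealed. Multiplying $\omega_r$ and $\omega'_r$ by the same sealing probability and renormalizing preserves the likelihood-ratio order. Now apply Theorem \ref{Th:Main}(d).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co:Worst}]
The map $V\mapsto-V(1-\cdot)$ preserves S-shape, continuous differentiability, and uniform limits. Apply Lemma \ref{Le:Consequences} to this function and the potentials $1-p_r$.
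\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr:PP}]
For this test,
\[
\beta(\pi)=1-\frac{(1-\phi_0)(1-\phi_1)}{1-\phi_0+\pi(\phi_0-\phi_1)},\qquad
k(\pi)=\frac{(1-\phi_0)(1-\phi_1)\,\pi}{(1-\phi_0)\phi_1+\pi(\phi_0-\phi_1)} .
\]
Since $\beta(0)=\phi_1>0$, we have $P(0+)=0$. If $\phi_1\geq\phi_0$, then $x\leq0$ everywhere. By Lemma \ref{Le:Curv}(i) and (ii), $V$ is concave on $[0,1]$, and the ban is optimal. If $\phi_0>\phi_1$, then $k''<0$, so $\nu<0$. With $\lambda=0$ and $s\leq2$, we have $\Gamma\geq0$ and hence $D<0$. By Lemma \ref{Le:Curv}(i) and (iii), $v$ is strictly convex on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr:Safe}]
(i) We may assume that $p^*<1$. On $(\pi^*,1)$ we have $x\leq0$, so $P'>0$ and $D\geq0$ by Lemma \ref{Le:Curv}(ii). Each $p\in[p^*,1]$ therefore has exactly one equilibrium in $[\pi^*,1)$, and it is the largest. By Lemma \ref{Le:Curv}(i), $V$ is concave on $[p^*,1]$, and Jensen's inequality applies.

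(ii) Let the merged labels have relative sizes $\alpha_j$, mean potentials $y_j$, and premiums $b_j$. Let $y=\sum_j\alpha_jy_j$, and let $b$ be the premium after merging. Since $1-\lambda c$ is nonincreasing in $c$,
\[
H(b_j)\leq H(b)+(1-\lambda b)\bigl(G(b_j)-G(b)\bigr).
\]
Multiplying by $\alpha_jy_j$ and summing,
\[
\sum_j\alpha_jV(y_j)\leq V(y)+(1-\lambda b)\Bigl(\sum_j\alpha_jv(y_j)-v(y)\Bigr)\leq V(y). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr:Bounded}]
We have $s\leq2$ on $(0,1)$, and (R1) holds on $(0,\bar c]$. By the proof of Proposition \ref{Pr:Criterion}, so does (R2). Apply Lemmas \ref{Le:S} and \ref{Le:Consequences}.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Agan, Amanda, and Sonja Starr. 2018. ``Ban the Box, Criminal Records, and Racial Discrimination: A Field Experiment.'' \emph{Quarterly Journal of Economics} 133(1):191--235.

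Arrow, Kenneth J. 1973. ``The Theory of Discrimination.'' In \emph{Discrimination in Labor Markets}, ed.\ Orley Ashenfelter and Albert Rees. Princeton University Press.

Coate, Stephen, and Glenn C. Loury. 1993. ``Will Affirmative-Action Policies Eliminate Negative Stereotypes?'' \emph{American Economic Review} 83(5):1220--1240.

Curello, Gregorio, and Ludvig Sinander. 2026. ``The Comparative Statics of Persuasion.'' arXiv:2204.07474.

Dari-Mattiacci, Giuseppe, and Piero Gottardi. 2025. ``Criminal Records.'' Working paper.

Doleac, Jennifer L., and Benjamin Hansen. 2020. ``The Unintended Consequences of `Ban the Box': Statistical Discrimination and Employment Outcomes When Criminal Histories Are Hidden.'' \emph{Journal of Labor Economics} 38(2):321--374.

Donoghue, William F. 1974. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer.

Dworczak, Piotr, and Giorgio Martini. 2019. ``The Simple Economics of Optimal Persuasion.'' \emph{Journal of Political Economy} 127(5):1993--2048.

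H\"orner, Johannes, and Nicolas S. Lambert. 2021. ``Motivational Ratings.'' \emph{Review of Economic Studies} 88(4):1892--1935.

Kamenica, Emir, and Matthew Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101(6):2590--2615.

Karlin, Samuel, and Herman Rubin. 1956. ``The Theory of Decision Procedures for Distributions with Monotone Likelihood Ratio.'' \emph{Annals of Mathematical Statistics} 27(2):272--299.

Kolotilin, Anton. 2018. ``Optimal Information Disclosure: A Linear Programming Approach.'' \emph{Theoretical Economics} 13(2):607--635.

Kolotilin, Anton, Timofiy Mylovanov, and Andriy Zapechelnyuk. 2022. ``Censorship as Optimal Persuasion.'' \emph{Theoretical Economics} 17(2):561--585.

L\"owner, Karl. 1934. ``\"Uber monotone Matrixfunktionen.'' \emph{Mathematische Zeitschrift} 38:177--216.

Lundberg, Shelly J., and Richard Startz. 1983. ``Private Discrimination and Social Intervention in Competitive Labor Markets.'' \emph{American Economic Review} 73(3):340--347.

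Moro, Andrea, and Peter Norman. 2004. ``A General Equilibrium Model of Statistical Discrimination.'' \emph{Journal of Economic Theory} 114(1):1--30.

Mungan, Murat C. 2017. ``Reducing Crime through Expungements.'' \emph{Journal of Economic Behavior \& Organization} 137:398--409.

Norman, Peter. 2003. ``Statistical Discrimination and Efficiency.'' \emph{Review of Economic Studies} 70(3):615--627.

Patty, John W., and Elizabeth Maggie Penn. 2023. ``Ban the Box? Information, Incentives, and Statistical Discrimination.'' \emph{Quarterly Journal of Political Science} 18(4):513--542. Our discussion follows the version at arXiv:2208.08348.

Penn, Elizabeth Maggie, and John W. Patty. 2026. ``Classification in Equilibrium: Structure of Optimal Decision Rules.'' arXiv:2612.00375.

Phelps, Edmund S. 1972. ``The Statistical Theory of Racism and Sexism.'' \emph{American Economic Review} 62(4):659--661.

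Whitmeyer, Mark. 2026. ``Labels.'' arXiv:2606.26064.

Yildirim, Huseyin. 2026. ``Rating Multiple Agents with Career Concerns.'' arXiv:2610.24819.

Zapechelnyuk, Andriy. 2020. ``Optimal Quality Certification.'' \emph{American Economic Review: Insights} 2(2):161--176.

\endgroup
\end{document}
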